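# When Does a Count Sketch of a Covariance Matrix Behave as if the Entries Were Independent Gaussians? Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of Active Sampling Count Sketch models the entries of an empirical covariance matrix as independent Gaussians. In total variation, this model fails unless the number of samples $T$ far exceeds $d^3$, where $d$ is the dimension. However, the algorithm keeps only $m$ hashed sums of the entries. We ask how large $m$ can be before those sums reveal the failure. For Gaussian data with a well-conditioned correlation matrix, we find the exact asymptotic total variation distance between the true sketch and the modeled one, with the hash functions known to the observer. The sketch is jointly Gaussian if and only if $m\ll dT^{1/3}$. With $n_s$ correlations of size $u$, the independence assumption additionally requires $m\ll d^{3/2}/(u\sqrt{n_s})$. The result holds even when $T$ is polylogarithmic in $d$. The main step is a self-bounding argument showing that the conditional mean of a Wishart matrix given its sketch is almost linear.

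## 1 Introduction

A covariance matrix with millions of rows cannot be stored, but its large entries can often be read from a count sketch [2]. Dai, Desai, Heckel and Shrivastava [1] build Active Sampling Count Sketch (ASCS) on this fact. It first runs a plain count sketch for an exploration period, and then uses the result to decide which entries to keep inserting.

**Problem Setting:** The guarantees in [1] rest on two assumptions: the empirical covariances are Gaussian, and they are independent. The evidence given concerns single entries and pairs of entries. Jointly, the entries are far from this model. When $T<d$, for example, the empirical covariance matrix is singular. Yet the sketch is all that a decoder sees. We therefore ask: *for which memory sizes does the whole sketch have the distribution that the two assumptions predict?*

**Existing central limit theorems:** The full matrix is close to Gaussian only when $T\gg d^3$ [3, 4], whereas the largest experiments in [1] have $T\approx d$. Standard Stein bounds apply directly to the sketch, but they stop at about $\sqrt{dT}$ counters.

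**Central idea:** The distance of the sketch from a Gaussian is controlled by how well the sketch predicts the rest of the matrix. Conversely, if it predicted the rest well, then adding a faint noisy view of the rest would produce a visibly non-Gaussian vector. Alternating these two statements gives a contraction, which forces the best prediction to be almost linear.

**Our contributions:** Let $\Sigma$ be the true correlation matrix, and put

$$\chi=\frac{\operatorname{tr}\Sigma^2}{d},\qquad v_2=(\chi^2-1)\frac{m^2}{d^2},\qquad v_3=\frac{4\chi^3m^3}{3d^3T}. \tag{1}$$

We prove that the Gaussian assumption has asymptotic total variation error $\operatorname{erf}\sqrt{v_3/8}$. The two assumptions together have error $\operatorname{erf}\sqrt{(v_2+v_3)/8}$ (Theorem 2). This gives both thresholds and their full critical windows. At $T=d$, Gaussianity extends to $d^{4/3}$ counters, compared with about $d$ from the standard bound. The proof goes through a likelihood expansion for deterministic projections of a Wishart matrix (Theorem 1).

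## 2 Related Work

Two lines of work are relevant: (1) Gaussian approximation of Wishart matrices, and (2) central limit theorems for projections and polynomials.

**Gaussian approximation of Wishart matrices:** Bubeck, Ding, Eldan and Rácz [3] and Jiang and Li [4] found the threshold $T\asymp d^3$. Rácz and Richey [5] computed its critical window from the explicit Wishart density, and Meyer [6] gives a non-asymptotic bound.

The closest work is by Brennan, Bresler and Huang [7], who reveal a subset of the entries of an isotropic Wishart matrix. For $m\ge d$ randomly chosen entries, their threshold is $T\asymp m^3/d^3+m/\sqrt d$. Every entry contributes to a count sketch, so their theorem gives only $T\gg d^3$ for our problem. Our result shows that hashing keeps the first term of their threshold, which counts triangles, and removes the second. At $m=d$, stored entries need $T\gg\sqrt d$ to look Gaussian, while hashed counters need only polylogarithmic $T$.

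Mao, Wu and Xu [8] study the related problem of detecting geometry in a random graph. They pass the barrier corresponding to $T\approx d$ by bounding posterior means of latent inner products. We follow them in making a posterior mean the central quantity. Their bound uses a change of measure, and ours uses an entropy recursion.

**Projections and polynomials:** Meckes [9] and Reeves [10] show that random projections of very general vectors are nearly Gaussian. At that generality the number of projections is at most about logarithmic. The link between a posterior and the Gaussianity of one more measurement is used by Reeves and Pfister [11] for linear regression. Nourdin, Peccati and Swan [12] and Ledoux, Nourdin and Peccati [13] bound relative entropy through Stein kernels, and Mikulincer [14] applies Stein kernels to Wishart tensors. The entropy formula of [12] is our starting point.

## 3 Problem statement

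Let $Y^{(1)},\dots,Y^{(T)}$ be i.i.d. copies of $Y\sim\mathcal N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/C_0,C_0]$. For each of the $p=\binom d2$ pairs $e=\{i,j\}$, put $X_e=Y_iY_j$ and $\mu_e=\Sigma_{ij}$. Let $\bar X\in\mathbb R^p$ be the sample mean of $X$, and let $\Omega=\operatorname{Cov}(X)$.

**Count sketch:** There are $K$ tables of $R$ buckets, so $m=KR$. In each table, each pair independently receives a uniform bucket and a uniform sign. Let $\theta_e\in\mathbb R^m$ hold the $K$ signs of $e$ at its $K$ buckets. Let $\Theta$ be the matrix with columns $\theta_e$. The sketch is $\Theta\bar X$.

**Performance metric:** Conditionally on $\Theta$, we compare three laws in total variation (TV):

$$\mathsf P=\operatorname{Law}(\Theta\bar X),\qquad \mathsf P_{\rm gau}=\mathcal N(\Theta\mu,\Theta\Omega\Theta^\top/T),\qquad \mathsf P_{\rm ind}=\mathcal N(\Theta\mu,\Theta\Theta^\top/T).$$

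The second results from assuming that $\bar X$ is jointly Gaussian. The third results from the model of [1], in which $\bar X\sim\mathcal N(\mu,I/T)$.

**Notation:** Limits are taken as $d\to\infty$ with $K$ and $C_0$ fixed. We write $\ell=\log d$, and $C$ denotes constants independent of $d$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. The standard Gaussian measure is $\gamma$, and $H(U)$ is the relative entropy of the law of $U$ with respect to $\gamma$. The symmetric $d\times d$ matrices form a Euclidean space $\mathcal S$ of dimension $N=d(d+1)/2$.

## 4 Naïve Approach: The Standard Stein Bound

Let $G$ be a $T\times d$ standard Gaussian matrix. Then $W=(G^\top G-TI)/\sqrt{2T}$ is a centered random element of $\mathcal S$ with identity covariance. After centering and whitening, a linear sketch has the form

$$F=(\langle A_a,W\rangle)_{a\le m},$$

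where $A_1,\dots,A_m\in\mathcal S$ are orthonormal. Let $\Pi$ be the projection onto their span, which we identify with $\mathbb R^m$, and let $\Pi^\perp=I-\Pi$.

We call a random symmetric matrix $E$ a *Stein error* of a random vector $U$ if

$$\mathbb E[U\phi(U)]=\mathbb E[(I+E)\nabla\phi(U)]$$

for all smooth $\phi$ whose derivatives have polynomial growth. In that case $\mathbb E[E\mid U]$ is also a Stein error.

For $B\in\mathcal S$, define an operator on $\mathcal S$ by $J_BA=(AB+BA)/\sqrt{2T}$. Gaussian integration by parts gives

$$\mathbb E[\langle A,W\rangle\phi(W)]=T^{-1}\,\mathbb E\operatorname{tr}\big(AG^\top G\,\nabla\phi(W)\big).$$

Hence $J_W$ is a Stein error of $W$, and $\Pi J_W\Pi$ is one of $F$.

**Lemma 1** (essentially [12]). *Let $U$ be centered with identity covariance and Stein error $E$, both with all moments finite. Let $Z$ be an independent standard Gaussian vector. For $0<\beta<1$, put*

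$$U_\beta=\sqrt\beta\,U+\sqrt{1-\beta}\,Z,\qquad U'_\beta=\sqrt{1-\beta}\,U-\sqrt\beta\,Z,\qquad g_\beta=\mathbb E[U'_\beta\mid U_\beta].$$

*Then $g_\beta=\sqrt\beta\,\mathbb E[EZ\mid U_\beta]$, and for $0<\beta_0<1$,*

$$H(U_{\beta_0})=\int_0^{\beta_0}\frac{\mathbb E\|g_\beta\|^2}{2(1-\beta)}\,d\beta\le\frac12\log\Big(\frac1{1-\beta_0}\Big)\,\mathbb E\|E\|^2. \tag{2}$$

### 4.1 Shortcomings of the standard bound

The usual next step is to insert

$$\mathbb E\|\Pi J_W\Pi\|^2=\frac1{2T}\sum_{a,b}\|A_aA_b+A_bA_a\|^2.$$

For a count sketch this is about $m^2/(dT)$, which is small only when $m\ll\sqrt{dT}$. The bound charges for all $N$ coordinates of $W$, although only $m$ are observed.

## 5 Our Approach: Linearizing the Conditional Mean

We replace $W$ by its conditional mean given a slightly smoothed sketch, and show that this mean is close to $\Pi W$. To state the outcome, define a linear map on $\mathcal S$ and a symmetric tensor by

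$$\mathcal MB=\big(\operatorname{tr}A_aBA_b\big)_{a,b\le m},\qquad \kappa_{abc}=\sqrt{2/T}\,\operatorname{tr}(A_aA_bA_c).$$

The associated cubic Hermite polynomial is

$$L(x)=\frac13\sum_{a,b,c}\kappa_{abc}x_ax_bx_c-\sum_{a,b}\kappa_{abb}x_a.$$

**Theorem 1.** *Let $T\ge\ell^{18}$ and $d/C\le m\le CdT^{1/3}$. Suppose that*

- **(C1)** $\|\sum_aA_a^2\|_{\rm op}\le C\ell m/d$;
- **(C2)** *the second largest singular value of $\mathcal M$ is at most $\ell^2m/d^{3/2}$;*
- **(C3)** $\frac23\|\kappa\|^2\to v<\infty$.

*Let $f$ be the density, with respect to $\gamma$, of the absolutely continuous part of the law of $F$. Then, under $\gamma$,*

$$L\Rightarrow\mathcal N(0,v)\qquad\text{and}\qquad f-e^{L-v/2}\to0\ \text{ in probability}.$$

**Interpretation:** Conditions (C1) and (C2) say that the measurements are spread out over the matrix. The one exceptional direction allowed in (C2) accounts for the overall scale of the data. Under these conditions, a single cubic statistic carries all the evidence against Gaussianity. Its leading term is proportional to $\operatorname{tr}((\Pi W)^3)$, and $\Pi W$ is the least-norm reconstruction of $W$ from the sketch.

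## 6 Analysis of Count Sketch

### 6.1 The exact cost of the two assumptions

**Theorem 2.** *In the setting of Section 3, let $T\ge\ell^{18}$ and $m\le d^2/\ell^3$. With $v_2,v_3$ as in (1),*

$$\operatorname{TV}(\mathsf P,\mathsf P_{\rm gau})=\operatorname{erf}\sqrt{v_3/8}+o_P(1),$$

$$\operatorname{TV}(\mathsf P,\mathsf P_{\rm ind})=\operatorname{erf}\sqrt{(v_2+v_3)/8}+o_P(1).$$

*The errors tend to zero in probability over $\Theta$. The parameters $v_2,v_3$ need not be bounded.*

**Interpretation:** Suppose that $n_s$ pairs have correlation $u$ and all others have correlation zero. Then $\chi=1+2n_su^2/d$, so $v_2\asymp n_su^2m^2/d^3$. The model of [1] is therefore asymptotically exact for the sketch if and only if

$$m\ll\min\Big\{dT^{1/3},\ \frac{d^{3/2}}{u\sqrt{n_s}}\Big\}.$$

In this range, every function of the sketch and the hashes has the law that the model predicts, up to $o(1)$ in TV. Examples are the list of top reported pairs and its $F_1$ score. With $T$ equal to the exploration length, another example is the entire first active set of ASCS.

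Far above either threshold, the true and modeled laws are asymptotically singular. More samples raise the first threshold but do not affect the second.

### 6.2 Relaxation of the problem statement

1. If the mean of $Y$ is unknown, the unbiased centered sample covariance obeys the same theorem with $T-1$ in place of $T$.
2. The common variance used in [1] is the average of the entry variances, which here is $1+O(1/d)$. Using it instead of $1$ moves $\mathsf P_{\rm ind}$ by $O(\sqrt m/d)=o(1)$.

## 7 Conclusion

Hashing hides the dependence among empirical covariances up to an explicit memory size, and we have computed exactly how that dependence emerges. The results concern Gaussian data, and they cover plain count sketch and the exploration period of ASCS. They do not cover its sampling period, in which the inserted pairs depend on the hash functions. We have not optimized the powers of $\log d$.

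## 8 Proofs of theorems

We use the following published facts.

**(T1) Hypercontractivity** [15, Ch. 3]. A polynomial $Q$ of degree at most $r$ in Gaussian or Rademacher variables, with values in a normed space, satisfies $\|Q\|_{L^q}\le C_rq^{r/2}\|Q\|_{L^1}$ for $q\ge2$. By Paley–Zygmund, a tight sequence of such polynomials is bounded in $L^2$.

**(T2) Transport** [13, Prop. 3.1]. A centered vector $U$ with Stein error $E$ can be coupled to a standard Gaussian $Z_0$ so that $\mathbb E\|U-Z_0\|^2\le\mathbb E\|E\|^2$.

**(T3) Chaos limit theorems** [16, 17]. A sequence in a fixed Wiener chaos is asymptotically Gaussian if its variance converges and the nontrivial contractions of its kernel tend to zero. Two such sequences in chaoses of different orders converge jointly to independent Gaussians.

**(T4) Matrix concentration** [18]. Let all matrices have dimensions at most $d^C$, and let the $Z_i$ be independent.

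- (a) For fixed symmetric $M_i$ and independent standard Gaussians $z_i$, we have $\mathbb E\|\sum z_iM_i\|_{\rm op}\le C\sqrt\ell\,\|\sum M_i^2\|_{\rm op}^{1/2}$.
- (b) Suppose the $Z_i$ are centered, $\|Z_i\|_{\rm op}\le\tau$, and both $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have operator norm at most $\nu$. Then $\|\sum Z_i\|_{\rm op}\le C(\sqrt{\nu\ell}+\tau\ell)$, both in expectation and with probability at least $1-d^{-10}$.
- (c) For symmetric $Z_i$, we have $\mathbb E\operatorname{tr}e^{\sum Z_i}\le\operatorname{tr}\exp\big(\sum\log\mathbb Ee^{Z_i}\big)$.

**Proof of Lemma 1:** Put $\sigma=\sqrt{1-\beta}$. The Stein identities of $U$ and $Z$ give

$$\mathbb E[U'_\beta\phi(U_\beta)]=\sigma\sqrt\beta\,\mathbb E[E\nabla\phi(U_\beta)]=\sqrt\beta\,\mathbb E[EZ\,\phi(U_\beta)].$$

This is the formula for $g_\beta$. The score of $U_\beta$ relative to $\gamma$ is $U_\beta-\mathbb E[Z\mid U_\beta]/\sigma=\sqrt\beta\,g_\beta/\sigma$. De Bruijn's identity expresses $H(U_{\beta_0})$ as the integral of its mean square against $d\beta/(2\beta)$. The inequality in (2) follows from $\mathbb E\|EZ\|^2=\mathbb E\|E\|^2$. $\square$

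**Proof of Theorem 1:** Put $\epsilon=m/(dT)$ and $\beta_0=1-d^{-20}$. The hypotheses give

$$\epsilon\le C\ell^{-12},\qquad m^2/N\ge1/C,\qquad \epsilon m^2/N\le C. \tag{3}$$

Write $\kappa(x)$ for the matrix $(\sum_c\kappa_{abc}x_c)_{a,b}$, and $\kappa^*$ for the adjoint of $x\mapsto\kappa(x)$. Then $\kappa(x)=\Pi J_B\Pi$ for $B=\sum x_cA_c$, and $\nabla L(x)=\kappa^*(xx^\top-I)$.

*Part 1: Deterministic bounds.* By (C1),

$$\|J_B\Pi\|^2\le\frac2T\sum_a\|A_aB\|^2\le C\epsilon\ell\|B\|^2. \tag{4}$$

In particular, $\omega:=\sup_{\|x\|=1}\|\kappa(x)\|\le C\sqrt{\epsilon\ell}$.

Since $\Pi J_B\Pi=\sqrt{2/T}\,\mathcal MB$, (4) also bounds the top singular value of $\mathcal M$. Let $B_*$ be the corresponding unit singular vector in $\mathcal S$. By (C2),

$$\|\Pi J_B\Pi\|^2\le C\epsilon\ell^4\frac mN\|B\|^2+C\epsilon\ell\langle B_*,B\rangle^2.$$

Diagonalizing $B$ shows that $\|J_B\|^2\le Cd\|B\|^2/T$.

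Now let $\Lambda=\alpha\Pi+\lambda\Pi^\perp$ with $0\le\alpha\le1$ and $0\le\lambda\le m/N$. Combining the three bounds,

$$\begin{aligned}\|\Lambda^{1/2}J_B\Lambda^{1/2}\|^2&\le\|\Pi J_B\Pi\|^2+2\lambda\|J_B\Pi\|^2+\lambda^2\|J_B\|^2\\&\le C\epsilon\ell^4\Big(\frac mN\|B\|^2+\langle B_*,B\rangle^2\Big).\end{aligned} \tag{5}$$

*Part 2: The conditional mean is almost linear.* Let $Z_{\mathcal S}$ be an independent standard Gaussian element of $\mathcal S$, and put

$$U^\Lambda=\Lambda^{1/2}W+(I-\Lambda)^{1/2}Z_{\mathcal S}.$$

This vector has identity covariance. It has Stein error $\Lambda^{1/2}J_{\hat W}\Lambda^{1/2}$, where $\hat W=\mathbb E[W\mid U^\Lambda]$.

Let $n=\lceil\log_2N\rceil$. For $0\le j\le n$, define

$$\Lambda_j=\beta_0^{\,n+1-j}\Big(\Pi+\frac{jm}{nN}\Pi^\perp\Big),\qquad \hat W_j=\mathbb E[W\mid U^{\Lambda_j}],\qquad q_j=\mathbb E\|\Pi^\perp\hat W_j\|^2.$$

By Jensen's inequality, $q_j\le N$, $\mathbb E\|\hat W_j\|^2\le m+q_j$, and $\mathbb E\langle B,\hat W_j\rangle^2\le\|B\|^2$ for every fixed $B$.

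The vector $(U^\Lambda)_{\beta_0}$ has the law of $U^{\beta_0\Lambda}$. So (2), (3) and (5) give

$$H(U^{\beta_0\Lambda_{j+1}})\le C\epsilon\ell^5\,\frac mN\,(m+q_{j+1}). \tag{6}$$

We next bound $q_j$ by this entropy. The operators $\Lambda_j$ and $\beta_0\Lambda_{j+1}$ agree on the range of $\Pi$. On its complement they have eigenvalues $\lambda$ and $\lambda+\delta$, where $\lambda\le jm/(nN)$ and $\delta\ge m/(2nN)$.

Write $U^{\beta_0\Lambda_{j+1}}=(\eta_0,\eta_1)$ along these two subspaces. Append an independent standard Gaussian $\eta_2$ in the complement, and rotate:

$$\eta=\frac{\sqrt\lambda\,\eta_1+\sqrt\delta\,\eta_2}{\sqrt{\lambda+\delta}},\qquad \tilde\eta=\frac{\sqrt\delta\,\eta_1-\sqrt\lambda\,\eta_2}{\sqrt{\lambda+\delta}}.$$

Neither operation changes the relative entropy. Jointly with $W$, the pair $(\eta_0,\eta)$ is distributed as $U^{\Lambda_j}$.

The noises $\eta-\sqrt\lambda\,\Pi^\perp W$ and $\tilde\eta-\sqrt\delta\,\Pi^\perp W$ are jointly Gaussian and independent of $(W,\eta_0)$. The first has covariance $(1-\lambda)I$, and their cross-covariance is $-\sqrt{\lambda\delta}\,I$. Regressing the second on the first gives

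$$\mathbb E[\tilde\eta\mid\eta_0,\eta]=\frac{\sqrt\delta}{1-\lambda}\big(\Pi^\perp\hat W_j-\sqrt\lambda\,\eta\big).$$

A law with mean $x$ has relative entropy at least $\|x\|^2/2$ with respect to $\gamma$. The chain rule therefore yields

$$\frac\delta2\,\mathbb E\|\Pi^\perp\hat W_j-\sqrt\lambda\,\eta\|^2\le H(U^{\beta_0\Lambda_{j+1}}).$$

Together with (6) and $\mathbb E\|\eta\|^2\le N$, this gives

$$q_j\le\frac{2jm}n+C\epsilon\ell^6(m+q_{j+1}). \tag{7}$$

For large $d$, (7) implies $q_j\le3m+q_{j+1}/2$. Iterating from $q_n\le N$ gives $q_1\le6m+2$. Using (7) once more, at $j=0$,

$$q_0\le C\epsilon\ell^6m. \tag{8}$$

From now on, let $\alpha=\beta_0^{n+1}$ and $U=\Pi U^{\Lambda_0}$. Thus $U$ is $\sqrt\alpha F$ plus independent Gaussian noise of variance $1-\alpha$. The other component of $U^{\Lambda_0}$ is pure noise, so $\hat W_0=\mathbb E[W\mid U]$. Hence $U$ has Stein error

$$E=\alpha\Pi J_{\hat W_0}\Pi=\kappa(U)+\Xi,\qquad \Xi=\kappa\big(\alpha\mathbb E[F\mid U]-U\big)+\alpha\Pi J_{\Pi^\perp\hat W_0}\Pi.$$

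The first term of $\Xi$ has mean square at most $\omega^2$, because $\mathbb E\|\alpha F-U\|^2\le1$. Applying (5), (8) and (3) to the second term,

$$\mathbb E\|\Xi\|^2\le C\epsilon\ell^{10}\le C\ell^{-2}. \tag{9}$$

Since $\mathbb E\|\kappa(U)\|^2=\|\kappa\|^2$, we also have $\mathbb E\|E\|^2\le C$.

*Part 3: A sharp entropy bound.* Let $Z$ be a fresh standard Gaussian vector, and put $\zeta=\|\kappa(U)\|_{\rm op}+\|\kappa(Z)\|_{\rm op}$. By (T4a) and the symmetry of $\kappa$, we have $\mathbb E\|\kappa(Z)\|_{\rm op}\le C\omega\sqrt\ell$. By (T2), the same bound holds for $U$. As $U$ is a quadratic polynomial in Gaussians, (T1) gives $\|\zeta\|_{L^q}\le Cq\omega\sqrt\ell$.

We have $\|EZ\|_{L^2}\le C$ and, crudely, $\|EZ\|_{L^4}\le d^C$. Hölder's inequality gives

$$\|\zeta EZ\|_{L^2}\le\|\zeta\|_{L^\ell}\,\|EZ\|_{L^2}^{1-4/\ell}\,\|EZ\|_{L^4}^{4/\ell}\le C\omega\ell^{3/2}. \tag{10}$$

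Fix $\beta$, and write $\sigma=\sqrt{1-\beta}$, $\xi=U_\beta$ and $\xi'=U'_\beta$. Then $U=\sqrt\beta\,\xi+\sigma\xi'$ and $Z=\sigma\xi-\sqrt\beta\,\xi'$. Hence

$$\kappa(U)Z=\sigma\sqrt\beta\,\big(\nabla L(\xi)-\nabla L(\xi')\big)+(\sigma^2-\beta)\,\kappa(\xi)\xi'. \tag{11}$$

We show that only $\nabla L(\xi)$ matters after conditioning on $\xi$. By Lemma 1,

$$\mathbb E[\kappa(\xi)\xi'\mid\xi]=\sqrt\beta\,\mathbb E[\kappa(\xi)EZ\mid\xi]. \tag{12}$$

For the other term, take $\psi=\xi'_c\,\phi(\xi)$ as a function of $(U,Z)$. Then $\sigma\nabla_U\psi-\sqrt\beta\,\nabla_Z\psi=\phi(\xi)\mathbf e_c$, where $\mathbf e_c$ is a coordinate vector. The Stein identities of $U$ and $Z$ give

$$\mathbb E[\xi'\psi]=\mathbb E\big[(I+E)\mathbf e_c\,\phi(\xi)\big]+\sqrt\beta\,\mathbb E[EZ\,\psi].$$

Thus $\mathbb E[\xi'\xi'^\top-I\mid\xi]=\mathbb E[E+\sqrt\beta\,EZ\xi'^\top\mid\xi]$. Applying $\kappa^*$,

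$$\mathbb E[\nabla L(\xi')\mid\xi]=\mathbb E\big[\kappa^*E+\sqrt\beta\,\kappa(\xi')EZ\mid\xi\big]. \tag{13}$$

By (10) and $\|\kappa^*E\|\le\omega\|E\|$, both (12) and (13) have $L^2$ norm at most $C\omega\ell^{3/2}$. Lemma 1, (9) and (11) now give, uniformly in $\beta$,

$$\|g_\beta-\sigma\beta\,\nabla L(\xi)\|_{L^2}\le C/\ell. \tag{14}$$

By (T2), couple $\xi$ to a standard Gaussian $\xi_0$ with $\mathbb E\|\xi-\xi_0\|^2\le C$. The difference

$$\nabla L(\xi)-\nabla L(\xi_0)=\kappa(\xi+\xi_0)(\xi-\xi_0)$$

has $L^1$ norm $O(\omega\sqrt\ell)=o(1)$. Also $\mathbb E\|\nabla L(\xi_0)\|^2=2\|\kappa\|^2$. So each gradient is bounded in $L^1$, and hence in $L^4$ by (T1). Their difference therefore tends to zero in $L^2$. This shows that $\mathbb E\|\nabla L(\xi)\|^2=3v+o(1)$, uniformly in $\beta$.

Put $U^*=U_{\beta_0}$. By (2), (14) and the triangle inequality,

$$\sqrt{H(U^*)}\le\Big(\int_0^1\frac{\beta^2(3v+o(1))}2\,d\beta\Big)^{1/2}+\frac C{\sqrt\ell}.$$

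Hence $H(U^*)\le v/2+o(1)$.

*Part 4: The density of $U^*$.* Under $\gamma$, the polynomial $L$ lies in the third chaos and has variance $\frac23\|\kappa\|^2$. Both nontrivial contractions of $\kappa$ have norm at most $\omega\|\kappa\|\to0$. By (T3), $L\Rightarrow\mathcal N(0,v)$.

Wick's formula gives $\mathbb EF_aF_bF_c=2\kappa_{abc}$, so

$$\mathbb EL(U^*)=\tfrac23(\alpha\beta_0)^{3/2}\|\kappa\|^2\to v.$$

Bounded relative entropy transfers tightness of $L$ from $\gamma$ to the law of $U^*$. By (T1), $L(U^*)$ is then bounded in $L^2$.

Let $L_M$ be $L$ clipped to $[-M,M]$, and let $z_M=\int e^{L_M}d\gamma$. The relative entropy of the law of $U^*$ with respect to $e^{L_M}\gamma/z_M$ equals

$$H(U^*)-\mathbb EL_M(U^*)+\log z_M\le-\frac v2+\frac CM+\log z_M+o(1).$$

As $d\to\infty$ and then $M\to\infty$, we have $\log z_M\to v/2$, so the right side tends to zero. By Pinsker's inequality, the density $f^*$ of $U^*$ satisfies $f^*-e^{L-v/2}\to0$ in $\gamma$-probability.

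*Part 5: Removing the noise.* It remains to prove that $\operatorname{TV}(F,U^*)\to0$. Write

$$\Gamma=I+\Pi J_W\Pi=\frac1T\sum_t\Gamma_t,\qquad(\Gamma_t)_{ab}=y_t^\top A_aA_by_t,$$

where the $y_t$ are the rows of $G$. The $\Gamma_t$ are independent and positive semidefinite, with mean $I$. For a unit vector $x$ and $A=\sum x_aA_a$, (C1) gives

$$x^\top\mathbb E[\Gamma_t^2]\,x\le1+2\sum_b\|AA_b\|^2\le C\ell m/d=:\nu.$$

Apply (T4c) to $-s\Gamma_t$ with $s=1/(2\nu)$, using $e^{-s\Gamma_t}\preceq I-s\Gamma_t+s^2\Gamma_t^2/2$. This gives

$$\Pr(\lambda_{\min}\Gamma\le1/2)\le me^{-T/(8\nu)}=o(1).$$

Let $\varrho\in[0,1]$ be a fixed Lipschitz function of $\lambda_{\min}\Gamma$, equal to $0$ below $1/4$ and to $1$ above $1/2$. The entries of $Q=\varrho\Gamma^{-1}$ are bounded, $C$-Lipschitz functions of $\Gamma$. Since $\Gamma_{ab}=\frac12\langle\nabla_GF_a,\nabla_GF_b\rangle$, integration by parts in $G$ gives

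$$\mathbb E[\varrho\,\partial_a\phi(F)]=\mathbb E\Big[\phi(F)\sum_c\big(Q_{ac}F_c-\tfrac12\langle\nabla_GF_c,\nabla_GQ_{ac}\rangle\big)\Big].$$

We have $\mathbb E\|\nabla_GF_c\|^2=2$ and $\mathbb E\|\nabla_G\Gamma_{ab}\|^2\le4/T$. So the right side is at most $Cm^2\sup|\phi|$ in absolute value. Apply this to translates of $\phi$ and integrate along a segment. Uniformly in $z$, we get

$$\operatorname{TV}(F,F+z)\le o(1)+Cm^2\sum_a|z_a|.$$

Let $\sigma_*^2=1-\alpha\beta_0\le C\ell d^{-20}$. As $m\le d^2$, it follows that $\operatorname{TV}(F,F+\sigma_*Z)\le o(1)+Cm^3\sigma_*=o(1)$. Finally, conditioning on $F$ and comparing two Gaussians gives $\operatorname{TV}(F+\sigma_*Z,U^*)\le\sigma_*\mathbb E\|F\|=o(1)$. $\square$

**Proof of Theorem 2:** In Parts 1–4 we assume $m\ge d/C$. For use in Part 5, we also allow the bucket probabilities to be $(1+o(1))/R$, uniformly over buckets. The $\theta_e$ are i.i.d. and symmetric, with $\|\theta_e\|^2=K$. The matrix $D=\mathbb E\theta_e\theta_e^\top$ is diagonal, with entries $(1+o(1))/R$.

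For fixed matrices $M_e$, (T4b) gives, in expectation and with probability at least $1-d^{-10}$,

$$\Big\|\sum_e\theta_e\otimes M_e\Big\|_{\rm op}\le C\sqrt\ell\Big(\Big\|\sum_eM_e^\top M_e\Big\|_{\rm op}+\frac1R\Big\|\sum_eM_eM_e^\top\Big\|_{\rm op}\Big)^{1/2}+C\ell\max_e\|M_e\|_{\rm op}. \tag{15}$$

We also use standard decoupling. For bilinear maps $Z_{ef}$ and an independent copy $\Theta'$ of $\Theta$,

$$\mathbb E\Big\|\sum_{e\ne f}Z_{ef}(\theta_e,\theta_f)\Big\|_{\rm op}\le4\,\mathbb E\Big\|\sum_{e,f}Z_{ef}(\theta_e,\theta'_f)\Big\|_{\rm op}. \tag{16}$$

To see this, restrict $e$ to a uniformly random set and $f$ to its complement, and apply Jensen's inequality twice.

*Part 1: Whitening.* The vectors $w_i=\Sigma^{1/2}\mathbf e_i$ have unit length, and $\sum_iw_iw_i^\top=\Sigma$. For $e=\{i,j\}$, put $B_e=(w_iw_j^\top+w_jw_i^\top)/\sqrt2$. Realize the data as the rows of $G\Sigma^{1/2}$. Then

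$$\sqrt T(\bar X_e-\mu_e)=\langle B_e,W\rangle,\qquad \Omega_{ef}=\langle B_e,B_f\rangle,\qquad \Omega_{ee}=1+\mu_e^2.$$

For every $d\times d$ matrix $M$, we have

$$\sum_e\langle B_e,M\rangle^2\le C_0^2\|M\|^2,\qquad\sum_eB_e^2\preceq d\,\Sigma. \tag{17}$$

The first bound is Bessel's inequality for $\Sigma^{1/2}M\Sigma^{1/2}$, and it implies $\|\Omega\|_{\rm op}\le C_0^2$. The second follows from $B_e^2\preceq w_iw_i^\top+w_jw_j^\top$.

Let $n_0=p/R\ge\ell^3/C$. We have $\operatorname{tr}\Omega=p+O(d)$. By (T4b), both $\Theta\Theta^\top$ and $\sum_e\Omega_{ee}\theta_e\theta_e^\top$ are within $o(n_0)$ of $n_0I$ in expected operator norm.

For the off-diagonal part of $\Omega$, apply (16) and then (15), with $M_e$ the $e$-th row of $\Omega\Theta'^\top$. Here $\|\Omega\Theta'^\top\|_{\rm op}\le C\|\Theta'\|_{\rm op}$ and $\|\Omega\Theta'^\top\|^2\le Cp$. The expected norm is thus $O(\ell\sqrt{n_0})=o(n_0)$. Hence, in operator norm,

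$$\mathcal G:=\Theta\Omega\Theta^\top=n_0(I+o_P(1)),\qquad\Theta\Theta^\top=n_0(I+o_P(1)). \tag{18}$$

The matrices $\tilde A_a=\sum_e\theta_e(a)B_e$ have Gram matrix $\mathcal G$. So $A_a=\sum_b(\mathcal G^{-1/2})_{ab}\tilde A_b$ are orthonormal, and $F$ is the centered, whitened sketch. By (18), replacing $A_a$ with $\tilde A_a/\sqrt{n_0}$ changes each quantity in (C1)–(C3) by a factor $1+o_P(1)$.

*Part 2: Conditions (C1) and (C2).* By (15) and (17), with high probability,

$$\Big\|\sum_a\tilde A_a^2\Big\|_{\rm op}=\Big\|\sum_e\theta_e\otimes B_e\Big\|_{\rm op}^2\le Cd\ell.$$

Dividing by $n_0$ gives (C1).

For (C2), consider the unnormalized map

$$\tilde{\mathcal M}B=\sum_{e,f}\operatorname{tr}(B_eBB_f)\,\theta_e\otimes\theta_f.$$

We first treat the terms with $e=f$. Their expectation is a map of rank one. To bound the fluctuation, note that

$$B_e^2=\tfrac12(w_iw_i^\top+w_jw_j^\top)+\mu_eB_e/\sqrt2,$$

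so $\sum_e\langle B_e^2,B\rangle^2\le Cd\|B\|^2$. Also, $\theta_e^\top M\theta_e$ is a signed sum of $K^2$ entries of $M$, and each entry is selected with probability $O(1/R)$. So $\mathbb E(\theta_e^\top M\theta_e)^2\le C\|M\|^2/R$. Thus (T4b) applies with $\tau\le C$ and $\nu\le C(d+p/R)\le Cd$. The fluctuation has expected norm $O(\sqrt{d\ell})$.

For the terms with $e\ne f$, (16) leads to $\sum_e\theta_e\otimes M_e$, where

$$M_eB=\frac{\Psi_iBw_j+\Psi_jBw_i}{\sqrt2},\qquad\Psi_i=\sum_f\theta'_f(B_fw_i)^\top.$$

By (17), the bracket in (15) for $\Psi_i$ is at most $C(1+d/R)\le C$. Let $\psi_*=\max_i\|\Psi_i\|_{\rm op}$. A union bound, together with the deterministic bound $\psi_*\le Cp$, gives $\mathbb E\psi_*\le C\ell$. Moreover,

$$\|M_e\|_{\rm op}\le2\psi_*,\qquad\sum_e\|M_eB\|^2\le Cd\psi_*^2\|B\|^2,\qquad\frac1R\sum_e\|M_e\|_{\rm op}^2\le Cd\psi_*^2.$$

A second application of (15), conditionally on $\Theta'$, bounds the expected norm by $C\sqrt d\,\ell^{3/2}$. After division by $n_0$, the second singular value of $\mathcal M$ is $O_P(\ell^{3/2}m/d^{3/2})$. So (C2) holds with probability tending to one.

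*Part 3: The constants $v_3$ and $v_2$.* Let $\mathcal T_{efg}=\operatorname{tr}(B_eB_fB_g)$. We compute the squared Frobenius norm of the trilinear form $\operatorname{tr}(A\Sigma A'\Sigma A''\Sigma)$ on $\mathcal S$ in two bases.

An orthonormal basis $(x_i)$ of $\mathbb R^d$ gives an orthonormal basis of $\mathcal S$, consisting of the $x_ix_i^\top$ and the $(x_ix_j^\top+x_jx_i^\top)/\sqrt2$. Triples containing some $x_ix_i^\top$ contribute $O(d^2)$ in total, because

$$\sum_{A',A''}(x_i^\top\Sigma A'\Sigma A''\Sigma x_i)^2\le C\sum_{A'}\|A'\Sigma x_i\|^2\le Cd.$$

In the standard basis, the remaining triples give $\|\mathcal T\|^2$. In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$, only triangles remain. They give $\frac18\sum\lambda_i^2\lambda_j^2\lambda_k^2$, summed over ordered distinct $i,j,k$. Therefore

$$\|\mathcal T\|^2=\chi^3d^3/8+O(d^2).$$

Entries with a repeated index are negligible. Indeed, (17) gives

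$$\sum_{e,g}\mathcal T_{eeg}^2=O(d^2),\qquad\sum_g\Big(\sum_e\mathcal T_{eeg}\Big)^2=O(d^3).$$

In $\sum_g\sum_{e\ne g}\mathcal T_{eeg}\,\theta_e\otimes\theta_e\otimes\theta_g$, the terms with different $g$ are orthogonal in $L^2$, by sign symmetry. Split each $\theta_e\otimes\theta_e$ into its mean and fluctuation, and use $\|D\|^2=O(1/R)$. The mean square of the sum is then $O(d^3/R+d^2)=o(d^3)$. The entries $\mathcal T_{eee}$ contribute $O(d^2)$.

Apply Lemma 2 below to the remaining entries. Since $K/n_0=m/p$,

$$\frac23\|\kappa\|^2=(1+o_P(1))\,\frac4{3T}\Big(\frac mp\Big)^3\frac{\chi^3d^3}8=(1+o_P(1))\,v_3. \tag{19}$$

Next put $\Delta=\Omega-I$ and $S=\Sigma-I$, so that $\|S\|^2=(\chi-1)d$. The matrix $\Delta$ is the compression of the operator $A\mapsto\Sigma A\Sigma-A$ on $\mathcal S$ to matrices with zero diagonal. That operator has eigenvalues $\lambda_i\lambda_j-1$ for $i\le j$. It maps $\mathbf e_i\mathbf e_i^\top$ to a matrix of norm at most $C\|S\mathbf e_i\|$. Using $\sum_i\lambda_i=d$, we obtain

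$$\|\Delta\|^2=\tfrac12(\chi^2-1)d^2+O(\|S\|^2).$$

The diagonal of $\Delta$ is negligible before and after sketching, because $\sum_e\mu_e^4\le\|S\|^2$ and

$$\mathbb E\Big\|\sum_e\mu_e^2\theta_e\theta_e^\top\Big\|^2\le C\big(\|S\|^4/R+\|S\|^2\big)\le C\|S\|^2.$$

After whitening, $\mathsf P_{\rm gau}$ becomes $\gamma$ and $\mathsf P_{\rm ind}$ becomes $\mathcal N(0,I-Q)$, where now $Q=\mathcal G^{-1/2}\Theta\Delta\Theta^\top\mathcal G^{-1/2}$. By (18) and Lemma 2,

$$\|Q\|_{\rm op}=o_P(1),\qquad\tfrac12\|Q\|^2=(1+o_P(1))\,v_2. \tag{20}$$

*Part 4: The critical window.* Suppose that $v_2$ and $v_3$ converge to finite limits, denoted by the same letters. Conditions (C1), (C2), (19) and (20) hold with deterministic $o(1)$ errors on events of probability tending to one. It suffices to treat any sequence of hash realizations from those events.

Let $\tilde f$ be the density of $\mathcal N(0,I-Q)$ with respect to $\gamma$, and put $Q'=(I-Q)^{-1}-I$. Expanding the log determinant and using (20),

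$$\log\tilde f(x)=L_2(x)-v_2/2+o(1),\qquad L_2(x)=-\tfrac12(x^\top Q'x-\operatorname{tr}Q').$$

Here $L_2$ lies in the second chaos, its variance tends to $v_2$, and $\|Q'^2\|\to0$. By Theorem 1 and (T3), under $\gamma$,

$$(f,\tilde f)\Rightarrow\big(e^{\sqrt{v_3}z_1-v_3/2},\ e^{\sqrt{v_2}z_2-v_2/2}\big),$$

where $z_1,z_2$ are independent standard Gaussians.

The sequence $\tilde f$ is uniformly integrable, since it is nonnegative and both it and its limit have mean one. So $\int\min(f,\tilde f)\,d\gamma=1-\operatorname{TV}(\mathsf P,\mathsf P_{\rm ind})$ converges to the expected minimum of the two limits.

Those limits are the likelihood ratios of two unit Gaussians in the plane, with means $(\sqrt{v_3},0)$ and $(0,\sqrt{v_2})$. Their TV distance is $\operatorname{erf}\sqrt{(v_2+v_3)/8}$. Taking $\tilde f=1$ instead proves the formula for $\mathsf P_{\rm gau}$, and this needs no bound on $v_2$.

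*Part 5: The remaining ranges.* Let $v$ denote $v_3$ or $v_2+v_3$, according to the formula being proved. After passing to subsequences, only the cases $m/d\to0$ and $v\to\infty$ remain. Adding buckets together maps each of our three laws to the corresponding law for a smaller sketch, so it cannot increase TV.

If $m/d\to0$, then $v\to0$. Fix $\delta>0$. The sketch can be obtained by merging buckets of one with $R\lceil\delta d/m\rceil$ buckets per table. For that larger sketch, $v\le C\delta^2+o(1)$. Apply Part 4 and let $\delta\to0$.

If $v\to\infty$, fix $M>0$, and let $R'$ be the least table size for which the parameter is at least $M$. By (1), $R'/d$ is bounded below, $R'=o(R)$, and the parameter at $R'$ tends to $M$. Merging buckets modulo $R'$ gives bucket probabilities $(1+o(1))/R'$. By Part 4, the original distance is at least $\operatorname{erf}\sqrt{M/8}-o_P(1)$. Let $M\to\infty$. $\square$

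**Lemma 2.** *Let $r\in\{2,3\}$ and $R\to\infty$, with all bucket probabilities $O(1/R)$. Let $\mathcal T$ be a deterministic symmetric $r$-tensor on $\mathbb R^p$ that vanishes whenever two indices coincide. Then*

$$\|\Theta^{\otimes r}\mathcal T\|^2=(K^r+o_P(1))\|\mathcal T\|^2.$$

**Proof:** Write $\Theta^{\otimes r}\mathcal T=\sum_tc_t\zeta_t$. Here $t$ ranges over sets of $r$ pairs, and $\zeta_t$ is the sum of the $r!$ ordered tensor products of the $\theta_e$ with $e\in t$. We have $\|\mathcal T\|^2=r!\sum c_t^2$.

Each inner product $\langle\zeta_t,\zeta_{t'}\rangle$ is bounded by $C$. It equals $r!K^r\mathbf 1\{t=t'\}$ unless two distinct members of $t\cup t'$ share a bucket, an event of probability $O(1/R)$. By Markov's inequality, the terms with $t=t'$ give the stated main term.

Now square the sum over $t\ne t'$ and take expectations. By sign symmetry, a quadruple of sets contributes only if every pair lies in an even number of the four sets. Its product of inner products then has expectation $O(1/R)$. With independent uniform signs $\varepsilon_e$, the second moment is therefore at most

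$$\frac CR\,\mathbb E\Big(\sum_t|c_t|\prod_{e\in t}\varepsilon_e\Big)^4\le\frac CR\Big(\sum_tc_t^2\Big)^2,$$

where the inequality uses (T1). This is $o(\|\mathcal T\|^4)$. $\square$

## References

1. Z. Dai, A. Desai, R. Heckel, A. Shrivastava. Active Sampling Count Sketch (ASCS) for online sparse estimation of a trillion scale covariance matrix. *SIGMOD*, 2021.
2. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
3. S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 2016.
4. T. Jiang, D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.*, 2015.
5. M. Rácz, J. Richey. A smooth transition from Wishart to GOE. *J. Theoret. Probab.*, 2019.
6. R. A. Meyer. A non-asymptotic bound on the TV distance between a Wishart matrix and an appropriately scaled GOE matrix. arXiv:2606.16018.
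7. M. Brennan, G. Bresler, B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011.
8. C. Mao, Y. Wu, J. Xu. Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998.
9. E. Meckes. Projections of probability distributions: a measure-theoretic Dvoretzky theorem. *Geometric Aspects of Functional Analysis*, 2012.
10. G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.
11. G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory*, 2019.
12. I. Nourdin, G. Peccati, Y. Swan. Entropy and the fourth moment phenomenon. *J. Funct. Anal.*, 2014.
13. M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*, 2015.
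14. D. Mikulincer. A CLT in Stein's distance for generalized Wishart matrices and higher-order tensors. *IMRN*, 2022.
15. V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.
16. D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, 2005.
17. G. Peccati, C. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*, 2005.
18. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
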